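# A Strongly Polynomial Algorithm for Network Flows with Linear Gains and Separable Convex Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the exact minimization of a separable convex quadratic cost over a network in which each line multiplies its flow by a constant gain. Strongly polynomial algorithms are known if all gains equal one, or if the cost is linear. We give one for the general problem with rational data. It applies to every box-constrained separable convex quadratic program whose constraint matrix has at most two nonzero entries per column. For an arbitrary integer constraint matrix, its number of operations is polynomial in the dimensions and in the logarithm of the largest subdeterminant. We show that, in logarithmic coordinates, the central path stays near a curve with polynomially many straight pieces, and that each piece can be crossed in polynomially many operations. Two consequences follow for feasible instances of the non-convex generalized network flow (GNF) problem with increasing convex quadratic costs. With convex piecewise linear losses, globally optimal injections are found in strongly polynomial time. With strictly convex parabolic losses, and nonvanishing slopes of the flow and cost functions, they are found to accuracy $\varepsilon$ in a number of arithmetic operations polynomial in the input length and $\log\log(1/\varepsilon)$. In that case, the optimal cost can be compared exactly with a rational number in polynomial time in the unit-cost model.

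**Keywords** Network flow · Lossy networks · Quadratic programming · Strongly polynomial algorithms · Interior point methods

## 1 Introduction

A basic question about an optimization problem is whether it can be solved exactly in a number of arithmetic operations that is polynomial in its dimensions alone. Tardos answered this question for minimum-cost flows, and then for linear programs whose constraint matrices have small integer entries [1]. Two extensions took decades. Végh [2] allowed separable convex quadratic costs in lossless networks. For networks with gains [3], flow maximization was settled in [4,5], and arbitrary linear costs by Dadush, Koh, Natura, Olver and Végh [6].

Applications often have both losses and quadratic costs. To the best of our knowledge, no strongly polynomial algorithm is known for this combination. The bound of Granot and Skorin-Kapov [7] depends on the sizes of the constraint matrix and the Hessian. The methods in [8–11] also have running times that depend on the magnitudes of the data. This paper gives a strongly polynomial algorithm for the combined problem. It also extends the theorem of Tardos to separable convex quadratic objectives with arbitrary rational coefficients.

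The closest earlier work is [6]. It builds on the interior point method of Allamigeon, Dadush, Loho, Natura and Végh [12], a descendant of [13], which is fast when the central path is close to a polygonal curve with few pieces. Quadratic programs lack this property even in one variable, because a coordinate can behave like the square root of the path parameter [14]. We therefore view the path in logarithmic coordinates, as in the tropical analysis of [15].

The proof has two parts. First, we bound the number of pieces of the path in these coordinates. This part uses the comparison with sublevel sets from [12], and extends the bottleneck signatures of [6] to a third type of bottleneck. Second, we introduce a jump that crosses a long piece by reading its end from a simplex tableau. Between jumps, we take Newton steps of the log-domain type [16].

### 1.1 Application to Networks with Nonlinear Losses

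Motivated by power dispatch, Sojoudi, Fattahi and Lavaei [17] studied the GNF problem, in which the two flows of each line are linked by a convex decreasing function. They proved that the set of attainable injections contains the box between any two of its points. They deduced that a convex relaxation gives the optimal injections whenever GNF is feasible. Their box theorem is an ingredient of our bound on the central path.

Our algorithm in turn shows how efficiently these injections can be determined exactly. Piecewise linear losses are handled directly. For parabolic losses the solution is generally irrational, and the algorithm serves as the inner step of a superlinearly convergent method.

### 1.2 Notations

- Products, quotients and inequalities of vectors are entrywise. The all-ones vector is $\mathbf 1$, the norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$.
- Two quantities are *within a factor $K$* if each is at most $K$ times the other.
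- Rational data are given as pairs of integers, and $L$ is the total bit length of the input.
- An *operation* is an addition, subtraction, multiplication, division or comparison.
- An algorithm is *strongly polynomial* if its number of operations is polynomial in the dimensions and all its numbers have length $\mathrm{poly}(L)$ [18]. Gaussian elimination has this property [19].

## 2 Problem Statement and Contributions

**Quadratic Problem (QP):**

$$\min\ \varphi(x)=c^Tx+\tfrac12x^TQx\quad\text{subject to}\quad Ax=b,\quad x^{\min}\le x\le x^{\max},\tag{1}$$

where $Q=\mathrm{diag}(q)$, $q\ge0$, and all data are rational.

We call $A$ *two-sparse* if each column has at most two nonzero entries. The incidence matrix of a network with gains is two-sparse. For an integer matrix $A$, let $\Delta\ge1$ bound the absolute values of its subdeterminants.

Next, consider a directed graph with $m$ nodes and no loops. A line $e=(i,j)$ draws the flow $x_e$ from node $i$ and the flow $f_e(x_e)$ from node $j$. The vector $x$ lies in a compact box $\mathcal X$. The injection at node $i$ is

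$$P_i(x)=\sum_{e=(i,j)}x_e+\sum_{e=(j,i)}f_e(x_e).$$

**Generalized Network Flow (GNF) Problem [17]:**

$$\min\ \sum_i f_i(p_i)\quad\text{subject to}\quad p=P(x),\quad x\in\mathcal X,\quad p^{\min}\le p\le p^{\max}.\tag{2}$$

On their intervals, the functions $f_i$ are convex and strictly increasing, and the functions $f_e$ are continuous, convex and strictly decreasing.

The contributions are as follows.

- **Quadratic costs (Theorem 3):** QP is solvable in strongly polynomial time if $A$ is two-sparse. For integer $A$, the number of operations is polynomial in the dimensions and $\log\Delta$.
- **Piecewise linear losses (Corollary 1):** For a feasible GNF problem with quadratic costs and piecewise linear flow functions, optimal injections are computable in strongly polynomial time.
- **Parabolic losses (Theorem 4):** For a feasible GNF problem with quadratic costs, strictly convex quadratic flow functions and nonvanishing slopes, $2^k$ bits of the optimal injections are computable in $\mathrm{poly}(L,k)$ operations.

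## 3 Main Results

We begin with an example. Subsection 3.2 describes the central path, and Subsection 3.3 shows how to follow it. These results are combined in Subsection 3.4. Parabolic losses are treated in Subsection 3.5.

### 3.1 Illustrative Example

Consider one line with flow $x\ge0$ and gain $1/2$, so that $p_1=x$ and $p_2=-x/2$. Take the costs $p_1+p_1^2/2$ and $2(1+\kappa)p_2$, where $\kappa>0$ is small, and ignore all other limits. The objective is $x^2/2-\kappa x$. Its central path is given by

$$s=x-\kappa,\qquad xs=\mu.$$

Thus $x(\mu)$ is within a factor 2 of $\max\{\kappa,\sqrt\mu\}$. The number of linear pieces needed to approximate this function within a fixed factor is unbounded as $\kappa\to0$. In logarithmic coordinates, two pieces suffice.

If $x$ and $s$ are measured in units of $\sqrt\mu$, the linear equation becomes $\tilde s=\tilde x-\kappa/\sqrt\mu$. It hardly changes until $\mu$ approaches $\kappa^2$. One can therefore jump to that level, which is visible in the small coefficient of the equation.

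### 3.2 Geometry of Central Path

In this subsection and the next, we use the standard form

$$\min\ \varphi(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{3}$$

with $n\ge2$ variables and at most $n$ rows. Its feasible set is assumed to be bounded and to contain a positive point. Define

$$\mathcal Z=\{z=(x,s)\in\mathbb R^{2n}: Ax=b,\ s-c-Qx\in\operatorname{im}A^T\}.$$

This affine space has dimension $n$, and any two of its points satisfy

$$(x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0.\tag{4}$$

An *optimal pair* is a nonnegative point of $\mathcal Z$ with $x^Ts=0$. Its first component solves (3).

The *central path* is $z(\mu)=(x(\mu),s(\mu))\in\mathcal Z$ for $\mu>0$. Here $x(\mu)$ minimizes $\varphi(x)-\mu\sum_i\ln x_i$ subject to $Ax=b$, and $s_i(\mu)=\mu/x_i(\mu)$.

**Definition 1** A *monomial* is a function $C\mu^\alpha$ with $C\in[0,\infty]$ and $\alpha\in\{0,\frac12,1\}$. A *max-min function of size $k$* is built from at most $k$ distinct monomials by taking maxima and minima.

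**Definition 2** The central path has an *$(N,K)$-profile* if $(0,\infty)$ can be split into at most $N$ intervals, on each of which every $x_i(\mu)$ is within a factor $K$ of a monomial.

**Theorem 1** *The central path of (3) has an $(N,K)$-profile with $N=\mathrm{poly}(n)$ and*

1) *$K=\mathrm{poly}(n)$, if $A$ is two-sparse;*
2) *$K=3n^2\Delta$, if $A$ is an integer matrix.*

*In both cases, the coefficients of the monomials lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$.*

The proof needs four lemmas. The first is a two-sided form of the box theorem [17, Theorem 1].

**Lemma 1** *Let $\underline p\le\overline p$. If $P(x)\ge\underline p$ and $P(y)\le\overline p$ for some $x,y\in\mathcal X$, then $\underline p\le P(x')\le\overline p$ for some $x'\in\mathcal X$.*

*Proof:* Among the points $x'\in\mathcal X$ with $P(x')\ge\underline p$, choose one closest to $y$. Suppose that $P_i(x')>\overline p_i$. Then some line draws more from node $i$ under $x'$ than under $y$. Move its flow slightly toward its value in $y$. The injection at $i$ stays above $\underline p_i$, and the injection at the other end increases. This contradicts the choice of $x'$. ■

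Now consider a directed network with at most $k$ nodes and at most $k$ arcs. Arc $e$ has gain $\gamma_e>0$. The flow entering it must lie between zero and

$$u_e(\mu)=\min_{r=0,1,2}u_{e,r}\,\mu^{r/2},\qquad u_{e,r}\in(0,\infty].\tag{5}$$

The *excess* of a node is its arriving flow minus its departing flow. A *circulation* has zero excess everywhere.

Let $\mathcal W(v,v')$ be the set of walks from $v$ to $v'$ with exactly $k$ steps. A step may also wait at a node, with gain one and infinite capacity. For $W=(e_1,\dots,e_k)$, define

$$\gamma(W)=\prod_l\gamma_{e_l},\qquad \beta_r(W)=\min_l\,u_{e_l,r}\,\gamma_{e_l}\cdots\gamma_{e_k},\qquad \beta(W)=\min_r\beta_r(W)\mu^{r/2}.$$

Thus $\beta(W)$ is the amount that $W$ can deliver when each step separately respects its capacity.

**Lemma 2** *Among the vectors $(\gamma(W),\beta_0(W),\beta_1(W),\beta_2(W))$ with $W\in\mathcal W(v,v')$, at most $(k^2+1)^3$ are maximal in the entrywise order.*

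*Proof:* For each $r$, record a position and an arc attaining $\beta_r(W)$, or record that $\beta_r(W)=\infty$. Call this record the *signature* of $W$. It suffices to show that two walks $W,W'$ with maximal vectors and equal signatures have equal vectors.

Cut both walks just before each of the $\nu\le3$ distinct recorded positions. This gives pieces $0,\dots,\nu$, and corresponding pieces have equal endpoints and lengths. Let $\rho_i$ be the gain of $W'$ from piece $i$ onward, divided by the same gain for $W$. Put $\rho_{\nu+1}=1$. For every $r$, either $\beta_r(W)$ and $\beta_r(W')$ are both infinite, or $\beta_r(W')=\rho_i\beta_r(W)$ for some $i\in\{1,\dots,\nu\}$.

We claim that no $i\in\{0,\dots,\nu\}$ satisfies

$$\rho_i>\rho_{i+1}\quad\text{and}\quad\rho_{i+1}\le\rho_j\ \text{ for all } j=1,\dots,\nu.\tag{6}$$

Otherwise, replace piece $i$ of $W$ by piece $i$ of $W'$. The total gain strictly increases. In the minimum defining $\beta_r$, the terms after this piece are unchanged, and those before it do not decrease. The terms inside it are at least $\beta_r(W')/\rho_{i+1}\ge\beta_r(W)$. This contradicts maximality. Exchanging the two walks also excludes (6) with both inequalities reversed.

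It follows that both the minimum and the maximum of $\rho_1,\dots,\rho_\nu$ are first attained at index 1, so these numbers are equal. The cases $i=\nu$ and $i=0$ then give $\rho_0=\dots=\rho_{\nu+1}=1$, also when $\nu=0$. Hence the two vectors coincide. ■

**Lemma 3** *Under the capacities (5), the supremum $Z(\mu)$ of the flow on a given arc, over all circulations, is within a factor $\mathrm{poly}(k)$ of a max-min function of size $\mathrm{poly}(k)$.*

*Proof:* By subdividing the arc, assume that it is an arc $(o,o')$ with gain one and infinite capacity. Enlarge $k\ge3$ accordingly.

Let $Z^+$ be the supremum when arbitrary nonnegative excesses are allowed, and $Z^-$ the supremum when nonpositive excesses are allowed. Then

$$Z=\min\{Z^+,Z^-\}.$$

Indeed, scale one flow of each kind down to a common value on $(o,o')$, fix that value, and apply Lemma 1 with $\underline p=\overline p=0$. Reversing all arcs and inverting their gains changes the signs of the excesses and preserves the form (5). It therefore suffices to treat $Z^+$.

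Define

$$S=\max\ \min\Big\{\Big(1-\frac1{\gamma(C)}\Big)\beta(C)\gamma(W),\ \beta(W)\Big\},$$

where the maximum is over nodes $v$, walks $C\in\mathcal W(v,v)$ with $\gamma(C)>1$, and walks $W\in\mathcal W(v,o)$. Define also

$$\Phi=\max\Big\{S,\ \max_{W\in\mathcal W(o',o)}\min\Big\{\beta(W),\ \frac{S}{(1/\gamma(W)-1)_+}\Big\}\Big\}.$$

An empty maximum is zero, and a fraction with zero denominator is infinite. Both expressions are nondecreasing in the vectors of Lemma 2, so only maximal vectors matter. Thus $\Phi$ is a max-min function of size $\mathrm{poly}(k)$. We prove that

$$\Phi/(3k)\le Z^+\le k^2\Phi.\tag{7}$$

*Lower bound.* An infinite quantity is understood here as an arbitrarily large finite one. Delivering at most $\beta(W)$ along $W$ loads each arc by at most $k$ times its capacity. By the definition of $S$, there is therefore a flow $\phi$ with nonnegative excesses, excess at least $S$ at $o$, and loads at most $2k$ times the capacities. Sending this excess over $(o,o')$ and scaling down gives $Z^+\ge S/(2k)$.

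Next, take $W\in\mathcal W(o',o)$ and $r\le\beta(W)$ with $(1/\gamma(W)-1)_+\,r\le S$. Deliver $r$ along $W$, and put $\max\{r,r/\gamma(W)\}$ on $(o,o')$. The only possible deficit is at $o$, and it is at most $S$. Adding $\phi$ and dividing by $3k$ gives $Z^+\ge r/(3k)$.

*Upper bound.* Take a flow with nonnegative excesses and value $h$ on $(o,o')$, and delete this arc. By the decomposition theorem for flows with gains (see [3]), the remainder is a sum of at most $k$ flows of the following kinds:

- a path from a deficit node to an excess node;
- a cycle of gain above one, followed by a path to an excess node;
- a flow that creates no positive excess.

The only possible deficit node is $o'$, with deficit at most $h$. The excess at $o$ is at least $h$. Let $r_l$ be the amounts delivered to $o$ by paths $W_l$ of the first kind. Let $g$ be the total delivered to $o$ by flows of the second kind. Then

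$$\sum_l r_l/\gamma(W_l)\le h\le g+\sum_l r_l.$$

Each term of $g$ is at most $S$. If $\gamma(W_l)>1$, then $(1-1/\gamma(W_l))r_l\le S$ as well, because $(o,o')$ followed by $W_l$ is a cycle at $o$. Consequently,

$$\sum_l(1/\gamma(W_l)-1)_+\,r_l\le kS.$$

Since $r_l\le\beta(W_l)$, we obtain $r_l\le k\Phi$ for every $l$. Hence $h\le k^2\Phi$, which proves (7). ■

Fix an optimal pair $(x^*,s^*)$ of length $\mathrm{poly}(L)$. One exists because the optimal pairs with a prescribed complementary set of zeros form a rational polyhedron. Define

$$\mathcal B(\mu)=\{h\in\ker A:\ h_j\ge-x_j^*,\ \ s_j^*h_j\le\mu,\ \ q_jh_j^2\le\mu\ \text{ for all } j\},$$

and let $Y_i(\mu)=\max\{h_i:h\in\mathcal B(\mu)\}$.

**Lemma 4** *The coordinate $x_i(\mu)$ is within a factor $3n$ of $\max\{x_i^*,Y_i(\mu)\}$.*

*Proof:* For feasible $x=x^*+h$,

$$\varphi(x)-\varphi(x^*)=\sum_j s_j^*h_j+\tfrac12\sum_jq_jh_j^2,\tag{8}$$

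and every term is nonnegative because $s_j^*h_j=s_j^*x_j$. Convexity gives

$$s(\mu)^Tx-n\mu\le\varphi(x)-\varphi(x(\mu)).\tag{9}$$

Taking $x=x^*$ in (9) yields $\varphi(x(\mu))-\varphi(x^*)\le n\mu$. By (8), $(x(\mu)-x^*)/(2n)$ lies in $\mathcal B(\mu)$. Thus $x_i(\mu)\le x_i^*+2nY_i(\mu)$.

Conversely, for $h\in\mathcal B(\mu)$, equations (8) and (9) give $s(\mu)^T(x^*+h)\le3n\mu$. Hence $x_i^*+Y_i(\mu)\le3n\,x_i(\mu)$. ■

*Proof of Theorem 1:* For a sign $\sigma$, let $U_j^\sigma$ be the upper bound on $\sigma h_j$ imposed in $\mathcal B(\mu)$:

$$U_j^+=\min\{\mu/s_j^*,\sqrt{\mu/q_j}\},\qquad U_j^-=\min\{x_j^*,\sqrt{\mu/q_j}\}.$$

We approximate each $Y_i$ by a max-min function.

*Case 1).* We may assume that every column has exactly two nonzero entries. To arrange this, add two rows and place the missing entries there. Then make these rows vacuous with two unrestricted variables whose entries in them are $(1,1)$ and $(1,-1)$.

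Apply the doubling construction of [20]. Each row $v$ gives two nodes $(v,+)$ and $(v,-)$. Suppose that column $j$ has the entries $\xi$ and $\xi'$ in rows $v$ and $v'$. For each sign $\sigma$, create two arcs. One unit of *activity* on the first takes $|\xi|$ from $(v,-\operatorname{sgn}\sigma\xi)$ and delivers $|\xi'|$ to $(v',\operatorname{sgn}\sigma\xi')$. The second is defined by interchanging $(v,\xi)$ and $(v',\xi')$. Bound both activities by $U_j^\sigma$. Omit the arcs with zero bound, and the two arcs with $j=i$ and $\sigma=-$.

Given $h\in\mathcal B(\mu)$ with $h_i\ge0$, assign the activity $|h_j|$ to both arcs of column $j$ with sign $\operatorname{sgn}h_j$. The excess at $(v,\pm)$ is $\pm(Ah)_v=0$, so this is a circulation.

Conversely, given a circulation, let $h_j$ be the signed sum of the activities of column $j$. Then $(Ah)_v$ is the excess at $(v,+)$ minus that at $(v,-)$, which is zero. Therefore $h/2\in\mathcal B(\mu)$.

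It follows that the maximum activity on an arc of column $i$ lies between $Y_i$ and $2Y_i$. The network has size $O(n)$, so Lemma 3 provides the approximation.

*Case 2).* A *circuit* is a nonzero vector of $\ker A$ with minimal support. Every $h\in\mathcal B(\mu)$ is a sum of at most $n$ circuits whose signs agree with those of $h$, and each of them lies in $\mathcal B(\mu)$. By Cramer's rule, the nonzero entries of a circuit have absolute values within a factor $\Delta$. Thus $Y_i$ is within a factor $n\Delta$ of

$$\max_{g:\,g_i>0}\ \min_{j:\,g_j\ne0}U_j^{\operatorname{sgn}g_j},$$

where $g$ ranges over circuits. This is a max-min function of size $O(n)$.

In both cases, Lemma 4 approximates every $x_i(\mu)$ by a max-min function of polynomial size. Two distinct monomials cross at most once, and between crossings each max-min function equals a single monomial. This gives the profile. By construction, the squares of its coefficients are rational numbers of length $\mathrm{poly}(L)$. ■

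### 3.3 Following the Central Path

Index the coordinates of $z$ by $1,\dots,2n$. Let $\bar j=j\pm n$ be the index complementary to $j$.

**Definition 3** A *scaling at level $\mu$* is a positive vector $w\in\mathbb R^{2n}$ with $w_jw_{\bar j}=\mu$ for all $j$. Its *error* is

$$\delta(w)=\min_{z\in\mathcal Z}\|z/w-\mathbf 1\|.$$

The algorithm stores only $\mu$ and the squares $w_j^2$, which remain rational. It never extracts a square root exactly.

**Theorem 2** *Suppose that the central path of (3) has an $(N,K)$-profile. Let a scaling with error at most $1/2$, rational level and rational squares be given.*

1) *Algorithm 1 below finds an optimal pair in $O(n^3N(n+\log K))$ iterations and $\mathrm{poly}(n,N,\log K)$ operations, without knowing the profile.*
2) *If the profile is that of Theorem 1 and the initial scaling has length $\mathrm{poly}(L)$, all numbers have length $\mathrm{poly}(L)$.*

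We first describe two subroutines.

**Lemma 5** *Let $w$ be a scaling at level $\mu$ with $\delta=\delta(w)\le1/2$.*

1) *For each $g\in\mathbb R^n$, there is a unique $z[g]\in\mathcal Z$ with $z_i/w_i+z_{\bar i}/w_{\bar i}=g_i$ for $i\le n$. Moreover, $\|(z[g]-z[g'])/w\|\le\|g-g'\|$.*
2) *The vector $\zeta=z[0]$ is rational, and $\|\zeta/w\|\le4\sqrt n$.*
3) *Each $w_j$ is within a factor $4n$ of $z_j(\mu)$.*
4) *A scaling at the same level with error at most $1/100$ can be computed in $\mathrm{poly}(n)$ operations. It is obtained by multiplying the entries of $w$ by rationals of length $O(\log n)$.*

*Proof:* By (4), every direction $(p,r)$ of the affine space $\mathcal Z/w$ satisfies $p^Tr\ge0$. Hence $\|p\|^2+\|r\|^2\le\|p+r\|^2$. Since the space has dimension $n$, Part 1 follows.

Write $z[2\cdot\mathbf 1]/w=(\mathbf 1+d,\mathbf 1-d)$. Let $(\mathbf 1+p,\mathbf 1+r)$ be the point of $\mathcal Z/w$ that defines $\delta$. By (4), $(d-p)^T(d+r)\le0$, which is equivalent to $\|2d-(p-r)\|\le\|p+r\|$. Therefore

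$$\|d\|\le\tfrac12\big(\|p-r\|+\|p+r\|\big)\le\delta.\tag{10}$$

Part 1 now gives $\|\zeta/w\|\le\sqrt{2n+2\delta^2}+2\sqrt n\le4\sqrt n$. The equations defining $z[g]$ can be written as $x_i+(w_i^2/\mu)s_i=w_ig_i$. Thus

$$z[g]=\zeta+D\,(w_1g_1,\dots,w_ng_n)^T,\tag{11}$$

where $\zeta$ and $D$ are rational and computable by Gaussian elimination. This proves Part 2.

Apply (4) to $z=z[2\cdot\mathbf 1]$ and $z(\mu)$. Since $z_iz_{\bar i}\le\mu$, we get $\sum_j z_j/z_j(\mu)\le2n$. As $z\ge w/2$, this gives $w_j\le4n\,z_j(\mu)$. The same inequality for $\bar j$ gives the reverse bound, proving Part 3.

By (11),

$$1+d_i=\zeta_i/w_i+2\sum_lD_{il}w_l/w_i.$$

Every term has a known sign and a rational square, and is $O(\sqrt n)$ by Parts 1 and 2. Bisection on each term therefore gives a vector $\tilde d$ with entries of length $O(\log n)$ and $\|\tilde d-d\|\le10^{-3}$.

Multiply $w_i$ by $1+\tilde d_i$ and divide $w_{\bar i}$ by the same number. In the new scaling, the deviations of $z[2\cdot\mathbf 1]$ from one are

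$$\frac{d_i-\tilde d_i}{1+\tilde d_i}\qquad\text{and}\qquad-d_i^2+(1-d_i)(\tilde d_i-d_i).$$

By (10), the new error is at most $\delta^2+0.005$. Three such corrections reduce $1/2$ to less than $1/100$. ■

A *basis* is a set $B$ of $n$ coordinates that parametrize $\mathcal Z$. Introduce an index 0 with $z_0=w_0=\zeta_0=1$, and put $B_0=B\cup\{0\}$. Then $\mathcal Z$ is described by

$$z_j=\sum_{i\in B_0}\theta_{ji}z_i,\qquad j\notin B_0.$$

The *scaled tableau* has the entries $T_{ji}=\theta_{ji}w_i/w_j$. It describes $\mathcal Z/w$ in the same way, and the squares of its entries are rational.

**Lemma 6** *If $\delta(w)\le1/2$, a basis with all $|T_{ji}|\le8^n$ can be found in $\mathrm{poly}(n)$ operations.*

*Proof:* Take $n$ columns spanning the directions of $\mathcal Z/w$. For each column in turn, choose an entry of largest absolute value, normalize it to one, and eliminate its row from the later columns. Let $B$ be the set of chosen rows.

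All resulting entries have absolute value at most one, and the rows in $B$ form a unit triangular matrix. Each column of its inverse has $\ell_1$-norm at most $2^{n-1}$. Hence $|T_{ji}|\le2^{n-1}$ for $i\in B$. Substituting a point of $\mathcal Z/w$ within $1/2$ of $\mathbf 1$ gives $|T_{j0}|\le\frac32(1+n2^{n-1})\le8^n$.

The elimination can be performed on the unscaled rational matrix. The scaling affects only the choice of pivots, which requires comparing squares. ■

Set $\eta=1/(100n^2)$.

**Algorithm 1** In iteration $k=1,2,\dots$, perform the following steps.

1. *Correct.* Reduce $\delta(w)$ to at most $1/100$. Compute $\zeta$ and the tableau of Lemma 6.
2. *Guess the exponents.* Set $a_j=0$ if $\zeta_j/w_j\in[\frac12,2]$, set $a_j=1$ if $\zeta_j/w_j\in[-2,-\frac12]$, and set $a_j=\frac12$ otherwise. Call $T_{ji}$ *mixed* if $a_j\ne a_i$, and *growing* if $a_j>a_i$.
3. *Test.* If some mixed entry exceeds $\eta$ in absolute value, go to Step 6.
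4. *Stop if possible.* If all growing entries are zero, return the point $z^\circ\in\mathcal Z$ whose basic coordinates are $\zeta_i$ when $a_i=0$, and zero otherwise.
5. *Jump.* For each growing entry, put
$$t_{ji}=\begin{cases}T_{ji}^2/\eta^2&\text{if } a_j-a_i=\frac12,\\[2pt]4|\theta_{ji}\zeta_i/\zeta_j|/\eta&\text{if } a_j-a_i=1.\end{cases}$$
Let $t^\circ=\min\{1,\max t_{ji}\}$. Starting from $1/2$, square at most $kn$ times, stopping if the result falls below $t^\circ$. If it does, use these powers in a binary search to find the least power of two $t\ge t^\circ$. Otherwise set $t=t^\circ$. Replace $w_j$ by $w_jt^{a_j}$ and $\mu$ by $t\mu$.
6. *Short step.* Multiply $w$ by $1-1/(10n)$, and $\mu$ by the square of this number.

Since $\zeta_j/w_j=-\zeta_{\bar j}/w_{\bar j}$, we have $a_j+a_{\bar j}=1$. Also $a_0=0$. A jump therefore produces a scaling with rational level and rational squares. The rounding in Step 5 serves only to control the lengths of the numbers.

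**Lemma 7** *Suppose that an iteration starts with error at most $1/2$.*

1) *If it stops, it returns an optimal pair.*
2) *If it jumps, some mixed entry of the same basis has absolute value at least $\eta/32$ after the jump.*
3) *If it does not stop, it ends with error at most $1/2$.*
4) *Let $\alpha_j\in\{0,\frac12,1\}$ satisfy $\alpha_0=0$ and $\alpha_j+\alpha_{\bar j}=1$. If $|T_{ji}|\le\eta$ whenever $\alpha_i\ne\alpha_j$, then Step 2 gives $a=\alpha$.*

*Proof:* In Step 4, every coordinate with $a_j>0$ vanishes, because all growing entries are zero. Basic coordinates with $a_j=0$ are positive. For a nonbasic coordinate with $a_j=0$,

$$\frac{z_j^\circ}{w_j}=\frac{\zeta_j}{w_j}-\sum_{i\in B:\,a_i>0}T_{ji}\frac{\zeta_i}{w_i}\ge\frac12-4n\eta>0.$$

Thus $z^\circ$ is nonnegative and complementary, proving Part 1.

A jump multiplies $T_{ji}$ by $t^{a_i-a_j}$, so only growing entries can increase in absolute value. If $a_j-a_i=1$, Step 2 ensures that

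$$|T_{ji}|/\eta\le t_{ji}\le16|T_{ji}|/\eta.$$

Either $t=1$ or $t\ge\max t_{ji}$, so all mixed entries remain at most $\eta$ in absolute value. Since $t\le2\max t_{ji}$, an entry attaining this maximum becomes at least $\eta/32$. This proves Part 2.

After Step 1, choose $u\in\mathcal Z/w$ with $\|u-\mathbf 1\|\le0.01$, and put $u_0=1$. Keep its basic coordinates during the jump. The other coordinates move by a vector of norm at most $1.01\sqrt n(n+1)\eta<0.03$. Hence the error before Step 6 is at most $0.04$. Afterwards it is at most

$$\frac{0.04+\sqrt{2n}/(10n)}{1-1/(10n)}<\frac12,$$

which proves Part 3.

For Part 4, let $v\in\mathcal Z/w$ have the coordinates $v_i=(1-2\alpha_i)u_i$ for $i\in B_0$. Each other coordinate differs from $(1-2\alpha_j)u_j$ by at most $2.02(n+1)\eta$. Thus $\|v-(\mathbf 1-2\alpha)\|\le0.06$. Complementary coordinates of $\mathbf 1-2\alpha$ sum to zero, so $v=z[g]/w$ with $\|g\|\le0.06\sqrt2$. Lemma 5 gives $\|\zeta/w-(\mathbf 1-2\alpha)\|<1/4$. Therefore $a=\alpha$. ■

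*Proof of Part 1 of Theorem 2:* Let the $n+1$ columns of a rational matrix $G$ of length $\mathrm{poly}(L)$ form a basis of the span of $\{(1,z):z\in\mathcal Z\}$. For a set $I$ of $n+1$ rows, define

$$\pi_I(w)=\frac{|\det G_I|}{\prod_{j\in I}w_j},\qquad\pi(w)=\max_I\pi_I(w).$$

By Cramer's rule, each ratio $\pi_I/\pi_{B_0}$ is the absolute value of a minor of $T$. For the basis of Lemma 6, this gives

$$|T_{ji}|=\frac{\pi_{B_0-i+j}(w)}{\pi_{B_0}(w)},\qquad\pi_{B_0}(w)\ge\frac{\pi(w)}\Theta,\qquad\Theta=n!\,8^{n^2}.\tag{12}$$

On an interval of the profile, $z_j(\mu)$ is within a factor $K$ of a monomial $\hat w_j(\mu)=C_j\mu^{\alpha_j}$, where $\alpha_j+\alpha_{\bar j}=1$. Put $\hat w_0=1$ and $\alpha_0=0$. Call $\sum_{j\in I}\alpha_j$ the *degree* of $I$. Degrees are multiples of $1/2$ in $[0,n+1]$. Hence $\ln\pi(\hat w(\mu))$ is a convex piecewise linear function of $\ln\mu$ with at most $2n+2$ breakpoints.

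Call these breakpoints and the endpoints of the profile intervals *critical levels*. There are $O(nN)$ of them. Define $R=O(n(n+\log K))$ by

$$(4nK)^{2n+2}e^{-R/2}=\frac{\eta}{64\Theta}.$$

The levels whose logarithmic distance from every critical level exceeds $R$ form $O(nN)$ intervals, which we call *zones*.

In a zone, $\pi(\hat w(\mu))$ is attained in one fixed degree $\chi$. For a set $I$ of another degree, the slope of $\ln\pi_I(\hat w(\mu))$ differs from the slope of the maximum by at least $1/2$. This function stays below the maximum, which is linear over a distance $R$ in both directions. Therefore $\pi_I(\hat w(\mu))\le e^{-R/2}\pi(\hat w(\mu))$. Consequently, every $w$ within a factor $4nK$ of $\hat w(\mu)$ satisfies

$$\pi_I(w)\le\frac{\eta}{64\Theta}\,\pi(w)\quad\text{for all } I\text{ of degree different from }\chi.\tag{13}$$

Consider an iteration that starts in a zone. By Part 3 of Lemma 5, (13) holds after Step 1. By (12), $B_0$ has degree $\chi$, and $|T_{ji}|\le\eta/64$ whenever $\alpha_i\ne\alpha_j$. Lemma 7 gives $a=\alpha$. The iteration therefore stops or jumps.

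Suppose that it jumps to a level $t\mu$ in the same zone. The new scaling is within a factor $4nK$ of $\hat w(t\mu)$, so (13) still holds. All quantities $\pi_I$ of degree $\chi$ have been multiplied by the same factor $t^{-\chi}$, so (12) also still holds. Every mixed entry is then at most $\eta/64$, contradicting Lemma 7. Thus at most one iteration starts in each zone.

Step 6 decreases $\ln\mu$ by at least $1/(5n)$. At most $10nR+1$ iterations can therefore start within distance $R$ of a given critical level. This proves the iteration bound. Iteration $k$ uses $\mathrm{poly}(n)+O(kn)$ operations. ■

*Proof of Part 2 of Theorem 2:* By the coefficient bounds in Theorem 1, all critical levels are at least $2^{-\mathrm{poly}(L)}$. An iteration that starts in the lowest zone cannot leave it, and hence stops. So every jump starts at a level between $2^{-\mathrm{poly}(L)}$ and the initial level.

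At such a level, the entries of $w$ and the nonzero $|\theta_{ji}|$ lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. It follows that

$$t^\circ\ge2^{-\mathrm{poly}(L)}.\tag{14}$$

An iteration that does not jump, or that rounds $t^\circ$ to a power of two, therefore adds only $\mathrm{poly}(L)$ bits to the stored numbers.

Suppose that some jump is not rounded, and let $k$ be the last such iteration. Then $t^\circ\le2^{-2^{kn}}$, and (14) gives $2^{kn}\le\mathrm{poly}(L)$. Any iteration turns stored numbers of length $\ell$ into numbers of length at most $\mathrm{poly}(n)(\ell+L)$. The length after iteration $k$ is thus at most $2^{O(kn)}\mathrm{poly}(L)=\mathrm{poly}(L)$. Each of the polynomially many later iterations adds $\mathrm{poly}(L)$ bits. Within an iteration, all lengths are polynomial in those of the stored numbers and the input. ■

### 3.4 Exact Solution of Quadratic Problem

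**Theorem 3** *There is an algorithm that either finds an optimal solution of QP with its Lagrange multipliers, or reports that QP is infeasible. All its numbers have length $\mathrm{poly}(L)$.*

1) *If $A$ is two-sparse, the algorithm is strongly polynomial.*
2) *If $A$ is an integer matrix, its number of operations is polynomial in the dimensions and $\log\Delta$, independently of $b$, $c$, $q$ and the bounds.*

*Proof:* Shift the variables and remove the fixed ones, so that the bounds become $0\le x\le u$ with $u>0$.

If QP is feasible, its optimality conditions with a suitable complementary pattern form a solvable system of linear equations and inequalities. Let $\ell$ be the number of unknowns. After multiplication by the product of all denominators, the data of this system are integers bounded by a computable number $H$. By Cramer's rule, some solution has all entries at most $\ell!H^\ell$ in absolute value.

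Put $r=b-Au/2$ and $\Lambda=\ell!H^\ell+1$. For $U>\|r\|_\infty$, consider

$$\min\ \varphi(x)+\Lambda\mathbf 1^T(v^++v^-)\quad\text{subject to}\quad Ax+v^+-v^-=b,\quad0\le x\le u,\quad0\le v^\pm\le U\mathbf 1.\tag{15}$$

If QP is feasible, then $\Lambda$ exceeds the absolute values of suitable row multipliers. Every solution of (15) then has $v^\pm=0$, and it solves QP with the same row multipliers. If QP is infeasible, no solution has $v^\pm=0$.

Write $y$ for the variables of (15), $\hat u$ for their upper bounds, and $\hat\varphi$ for the objective. Adding variables $y'\ge0$ with $y+y'=\hat u$ gives the form (3). These changes preserve the bound $\Delta$. They also preserve two-sparsity up to row operations: subtracting a multiple of the row $y_i+y_i'=\hat u_i$ moves one entry from the column of $y_i$ to that of $y_i'$. Row operations do not change $\mathcal Z$.

It remains to find an initial scaling. Assign the scale $\hat u_i/2$ to $y_i$ and $y_i'$, and the scale $2\mu/\hat u_i$ to their complementary coordinates. The choice

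$$x=\frac u2,\qquad v^\pm=\frac{U\mathbf 1\pm r}2,\qquad s_y=\nabla\hat\varphi(y)+\frac{2\mu}{\hat u},\qquad s_{y'}=\frac{2\mu}{\hat u}$$

defines a point of $\mathcal Z$ with $y,y'>0$. Its relative deviations from the scaling are at most $\|r\|_\infty/U$ and $\|\hat u\,\nabla\hat\varphi(y)\|_\infty/(2\mu)$. Choose first $U$ and then $\mu$ to make both at most $1/(4n)$. The error is then at most $1/2$.

These constants have length $\mathrm{poly}(L)$, and computing them takes a number of operations polynomial in the dimensions. Theorems 1 and 2 give an optimal pair. The multipliers follow by Gaussian elimination. ■

When an optimum exists, the same Cramer bound can replace infinite bounds on the variables. For example, the Euclidean projection of $y^0$ onto a nonempty polyhedron $\{y:A^Ty\le c\}$ is the optimal $v$ in

$$\min\{c^Tx+\tfrac12\|v\|^2: Ax+v=y^0,\ x\ge0\}.$$

Projection onto a rational polyhedron with two variables per inequality therefore takes strongly polynomial time.

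**Corollary 1** *Suppose that GNF is feasible and has rational data, that each $f_i$ is quadratic, and that each $f_e$ is piecewise linear with explicitly listed pieces. An optimal injection vector can be found in strongly polynomial time. If this vector is a Pareto point of $P(\mathcal X)$, optimal flows are found as well.*

*Proof:* Relax $p=P(x)$ to $p\ge P(x)$. Represent $x_e$ by one bounded variable for each piece of $f_e$, and add a slack with a sufficiently large bound at each node. By convexity, filling the pieces out of order cannot decrease any injection, so this representation is exact. It is a two-sparse QP.

Let $(p,x)$ solve the relaxation. Apply Lemma 1 to a feasible flow of GNF and to $x$. This gives $x'$ with $p^{\min}\le P(x')\le p$. The costs are strictly increasing and $p$ is optimal for the relaxation, so $P(x')=p$. Hence $p$ is optimal for GNF, as in [17, Theorem 2]. If $p$ is a Pareto point, then $P(x)\le p$ forces $P(x)=p$. ■

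### 3.5 Networks with Parabolic Losses

**Assumption 1** *The data of GNF are rational. Each $f_e$ is quadratic with leading coefficient $r_e>0$, and $f_e'<0$ on its closed interval. Each $f_i$ is convex of degree at most two, and $f_i'>0$ on $[p_i^{\min},p_i^{\max}]$.*

**Theorem 4** *Suppose that GNF is feasible and Assumption 1 holds.*

1) *For every integer $k\ge1$, an optimal injection vector can be approximated within $2^{-2^k}$ in $\mathrm{poly}(L,k)$ operations.*
2) *For a rational $\tau$ included in the input, the sign of the optimal cost minus $\tau$ can be determined in $\mathrm{poly}(L)$ operations.*

This theorem counts operations at unit cost and does not bound the lengths of the numbers. By [21], the comparison in Part 2 can be made in polynomial time with an oracle for PosSLP, the sign problem for integers given by arithmetic circuits.

The comparison contains the sum-of-square-roots problem, for which no polynomial-time Turing algorithm is known. Indeed, a line with $f_e(x)=x^2-x$ needs the input $(1-\sqrt{1-4d})/2$ to serve a load $d\in(0,1/4)$, and a star network adds such inputs.

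The proof combines Theorem 3 with multiplier re-estimation [22] and stabilization [23]. Deducing an exact decision from rapid convergence follows the approach of [24].

Choose $\Gamma\ge2$, of length $\mathrm{poly}(L)$, such that all slopes $-f_e'$ and $f_i'$ lie in $[1/\Gamma,\Gamma]$ on their intervals. Put $M=\Gamma^{m+1}$. Extend $f_i$ to a convex function $g_i$ on $\mathbb R$, with slope $1/M$ below $p_i^{\min}$ and slope $M$ above $p_i^{\max}$. For $\omega\in\mathbb R^m$, define

$$F^\omega(x)=\sum_ig_i(P_i(x)+\omega_i).$$

Since $g_i(p)-p/M$ is convex and nondecreasing, $F^\omega$ is strongly convex with modulus $2\min_er_e/M$. Let $x^\omega$ be its minimizer over $\mathcal X$. It is characterized by the existence of *prices*

$$\lambda_i\in\partial g_i(P_i(x^\omega)+\omega_i)\subseteq[1/M,M]$$

such that, for each line $e=(i,j)$, the flow $x_e^\omega$ minimizes $\lambda_ix_e+\lambda_jf_e(x_e)$ over its interval.

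**Lemma 8** *The vector $p^*=\max\{P(x^0),p^{\min}\}$ is an optimal injection vector for GNF.*

*Proof:* Sort the nodes by their prices at $x^0$. Cut the list into clusters wherever two consecutive prices differ by a factor greater than $\Gamma$. A line between two clusters draws the least possible flow from its more expensive end. Therefore, if $\mathcal S$ is a union of the highest clusters,

$$x^0\text{ minimizes }\sum_{i\in\mathcal S}\lambda_iP_i(x)\text{ over }\mathcal X.\tag{16}$$

Suppose that $P_j(x^0)>p_j^{\max}$ for some $j$. Then $\lambda_j=M$, and all prices in the top cluster are at least $\Gamma^2$. Hence $P_i(x^0)\ge p_i^{\max}$ throughout this cluster. Together with (16), this contradicts feasibility. Thus $p^*\le p^{\max}$.

If $P_j(x^0)<p_j^{\min}$ for some $j$, then $\lambda_j=1/M$, and all prices in the bottom cluster are at most $\Gamma^{-2}$. Hence $p_i^*=p_i^{\min}$ throughout this cluster. In this case, let $\mathcal S$ be its complement. Otherwise let $\mathcal S$ contain all nodes.

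In both cases $p_i^*=P_i(x^0)$ on $\mathcal S$. For every feasible $x$, (16) gives

$$\sum_i\big(f_i(P_i(x))-f_i(p_i^*)\big)\ge\sum_{i\in\mathcal S}\lambda_i\big(P_i(x)-P_i(x^0)\big)\ge0.$$

Lemma 1 provides a flow with injections between $p^{\min}$ and $p^*$. By strict monotonicity of the costs, its injections equal $p^*$. ■

**Lemma 9** *For every $\omega$, one has $\|x^\omega-x^0\|_\infty\le\Gamma(1+\Gamma)^m\|\omega\|_\infty$.*

*Proof:* Let $\lambda$ and $\lambda'$ be prices for $x^0$ and $x^\omega$, and put $\rho=\lambda'/\lambda$. Consider a line whose flow changes. It draws $d_i>0$ more from one end $i$, and $d_j>0$ less from the other end $j$. These amounts are within a factor $\Gamma$. Strict convexity of the line problem gives

$$\lambda_id_i>\lambda_jd_j,\qquad\lambda_i'd_i<\lambda_j'd_j.$$

Hence $\rho_i<\rho_j$.

Let $O_i$ be the sum of the increases at node $i$, and $I_i$ the sum of the decreases. If $\rho_i>1$, monotonicity of $\partial g_i$ gives $O_i-I_i+\omega_i\ge0$. Thus

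$$I_i\le\|\omega\|_\infty+\Gamma\sum_{j:\,\rho_j>\rho_i}I_j.$$

Induction in decreasing order of $\rho$ yields $I_i\le(1+\Gamma)^m\|\omega\|_\infty$ whenever $\rho_i>1$. Symmetrically, the same bound holds for $O_i$ whenever $\rho_i<1$. Every changed line has $\rho_j>1$ or $\rho_i<1$, which completes the proof. ■

**Lemma 10** *There is a computable $C=2^{\mathrm{poly}(L)}$ with the following property. Given rational $x\in\mathcal X$ and $\epsilon$ with $\|x-x^0\|_\infty\le\epsilon$ and $0<\epsilon\le C^{-2}$, two instances of the two-sparse QP yield $x^+\in\mathcal X$ with $\|x^+-x^0\|_\infty\le C\epsilon^{3/2}$.*

*Proof:* In this proof, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(L)}$. Write

$$P(x+h)=P(x)+Jh+\psi(h),\qquad\psi_j(h)=\sum_{e=(i,j)}r_eh_e^2,$$

where $J$ is two-sparse. Let $\mathcal H=\{h:x+h\in\mathcal X,\ \|h\|_\infty\le2\epsilon\}$ and $g(p)=\sum_ig_i(p_i)$.

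First minimize $g(P(x)+Jh)$ over $\mathcal H$. This gives $\hat h$ and multipliers $\hat\lambda\in\partial g(P(x)+J\hat h)$ such that $\hat h$ minimizes $\hat\lambda^TJh$ over $\mathcal H$. Then solve

$$\min_{h\in\mathcal H,\ v}\ \ g(P(x)+Jh-v)+\hat\lambda^Tv+\hat\lambda^T\psi(h)+\frac{\|v\|^2}{2\epsilon}.\tag{17}$$

To write both problems as two-sparse QPs, use one variable for each of the three pieces of $g_i$. Give the unbounded variables bounds too large to be active.

Let $(h,v)$ solve (17), and put $x^+=x+h$. By the subgradient inequality, the first two terms of (17) sum to at least $g(P(x)+J\hat h)$. The third term is nonnegative. Comparison with $(\hat h,0)$ therefore gives

$$\|v\|^2\le2\epsilon\,\hat\lambda^T\psi(\hat h)=O(\epsilon^3).$$

The optimality conditions of (17) state that $\lambda=\hat\lambda+v/\epsilon$ belongs to $\partial g(P(x)+Jh-v)$, and that $h$ minimizes $\lambda^TJh+\hat\lambda^T\psi(h)$ over $\mathcal H$. Define

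$$\omega=-v-\psi(h),\qquad\xi_e=2r_eh_e(\hat\lambda_j-\lambda_j)\quad\text{for }e=(i,j).$$

Both vectors are $O(\epsilon^{3/2})$. The same conditions show that $x^+$ minimizes $F^\omega(y)+\xi^Ty$ over $y\in x+\mathcal H$.

By Lemma 9, $\|x^\omega-x^0\|_\infty=O(\epsilon^{3/2})$. For sufficiently large $C$, this is at most $\epsilon$, so $x^\omega\in x+\mathcal H$. Strong convexity now gives

$$\frac{\min_er_e}{M}\|x^+-x^\omega\|^2\le F^\omega(x^+)-F^\omega(x^\omega)\le\|\xi\|\,\|x^+-x^\omega\|.$$

Hence $\|x^+-x^\omega\|=O(\epsilon^{3/2})$, and the claim follows. ■

*Proof of Theorem 4:* Choose an integer $n_0\ge8$ of size $\mathrm{poly}(L)$ with $2^{-n_0}\le C^{-4}$. Since $F^0$ is strongly convex, the ellipsoid method [18] finds a point of $\mathcal X$ within $2^{-n_0}$ of $x^0$ in polynomial time.

Lemma 10 turns the error bound $2^{-n_l}$ into $2^{-n_{l+1}}$, where $n_{l+1}=\lfloor5n_l/4\rfloor$. These bounds are computed by repeated squaring. By Theorem 3, each pair of quadratic programs takes polynomially many operations, however long its data have become. After $O(k+\log L)$ rounds, Lemma 8 gives Part 1.

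For Part 2, we use the following consequence of [25, Theorem 1.1]. Consider a compact set defined by rational quadratic equations and weak inequalities, and a rational quadratic objective, of total length $L$. If the minimum is nonzero, its absolute value is at least $2^{-2^{\mathrm{poly}(L)}}$. Apply this to (2) with $\tau$ subtracted from the objective. Part 1 with $k=\mathrm{poly}(L)$ approximates the minimum within one third of this bound, which determines its sign. ■

## 4 Conclusions

Separable convex quadratic costs can be minimized over networks with gains in strongly polynomial time. The proof rests on two facts. The central path is close to a curve with polynomially many monomial pieces, and a scaled tableau shows how far each piece can be followed. For feasible GNF problems with quadratic costs, this gives exact optimal injections under piecewise linear losses. Under parabolic losses satisfying Assumption 1, it gives an exact comparison of the optimal cost in the unit-cost model.

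The polynomials in our bounds have large degree and have not been optimized. The initialization uses the numerators and denominators of the data, so arbitrary real inputs are not covered. Feasibility of the non-convex GNF problem is assumed rather than decided. The bound for parabolic losses depends on $L$, and removing this dependence remains open.
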